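\documentclass[12pt, a4paper]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[a4paper,hmargin={3cm,.9in},height=10in]{geometry}

\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}[proposition]{Example}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}{\noindent\textit{Proof.}}
{\nolinebreak[4]\hfill$\blacksquare$\\\par}

\title{A short proof of the EWL advantage\\ for the absentminded driver}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the absentminded driver who must pass $n\geqslant1$ exits of
payoff $0$ to reach his home exit of payoff $\lambda$, and who receives $1$
if he never exits. Fr\k{a}ckiewicz proved that in the maximally entangled
Eisert-Wilkens-Lewenstein scheme some $\mathsf{SU}(2)$ strategy beats all
classical strategies once $\lambda$ is large enough. We give a short proof
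of this result, for $\lambda>(n+1)^{n+1}/n$, which has no case distinctions
and needs no general payoff formula. The strategy is a phase gate followed
by a real rotation. The rotation gives the two branches of the entangled
state amplitudes of equal modulus, and the phase gate aligns them.
\end{abstract}

\section{Introduction}
Fr\k{a}ckiewicz \cite{frackiewicz} carried the Eisert-Wilkens-Lewenstein
(EWL) protocol \cite{eisert} over to decision problems with imperfect
recall. The main result of that paper (Proposition~4.4 of the arXiv version)
concerns the absentminded driver. For every number $n$ of wrong exits, one
unitary strategy does strictly better than all classical strategies whenever
the payoff for reaching home is large enough.

The proof in \cite{frackiewicz}, the only one known to us, starts from a
formula for the payoff of an arbitrary three-parameter operator. It then
substitutes angles that depend on whether $n\equiv3\pmod 4$. These angles
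are undefined for $n=1$, and that case has its own argument. We replace
these three steps by one observation: two complex numbers of equal modulus
can be aligned by a phase. The resulting proof of
Proposition~\ref{main} is the same for all $n\geqslant1$ and uses only the
definition of the protocol. For completeness we also give brief proofs, by
known arguments, of the other two propositions of \cite{frackiewicz}. The
main proof does not depend on them.

\section{Preliminaries to game theory}
We use the terminology of \cite{osborne,piccione}. A decision problem is a
finite one-player game tree whose leaves carry outcomes or payoffs. Its
inner nodes are partitioned into information sets, and the decision maker
cannot tell apart two nodes of the same set.

\begin{definition}
A pure strategy selects one action for each information set. A mixed
strategy is a lottery over pure strategies. A behavioral strategy selects a
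probability distribution over actions for each information set, and this
distribution is sampled independently at every visit. We call all of these
strategies classical. Two strategies are outcome-equivalent if they give the
leaves the same probabilities.
\end{definition}

\section{EWL scheme for $N$ qubits}
Let $N\geqslant2$, and let $\sigma_x,\sigma_y,\sigma_z$ be the Pauli
matrices. The scheme of \cite{eisert}, in the $N$-qubit form of
\cite{benjamin}, has three components.
\begin{enumerate}
\item The entangling operator is
$J=(I^{\otimes N}+i\sigma_x^{\otimes N})/\sqrt2$. If $y$ is a string of $N$
bits and $\bar y$ is its complement, then
\begin{equation}
J|y\rangle=\frac{|y\rangle+i|\bar y\rangle}{\sqrt2},\qquad
\langle y|J^\dag=\frac{\langle y|-i\langle\bar y|}{\sqrt2}.
\label{J}
\end{equation}
\item The actions are the elements of $\mathsf{SU}(2)$, parametrized as in
\cite{frackiewicz}:
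\begin{equation}
U(\theta,\alpha,\beta)=
\begin{pmatrix}
c\,e^{i\alpha}& i s\,e^{i\beta}\\
i s\,e^{-i\beta}& c\,e^{-i\alpha}
\end{pmatrix},
\qquad c=\cos\frac\theta2,\quad s=\sin\frac\theta2,
\label{U}
\end{equation}
where $\theta\in[0,\pi]$ and $\alpha,\beta\in[0,2\pi)$.
\item The actions $U_1,\dots,U_N$ produce the state
$|\psi_f\rangle=J^\dag(U_1\otimes\dots\otimes U_N)J|0^N\rangle$. The string
$y$ is observed with probability $|\langle y|\psi_f\rangle|^2$, and its bits
are read as the successive moves in the tree, until a leaf is reached.
\end{enumerate}
Qubits that belong to the same information set must receive the same
operator.

\section{Decision problems with imperfect recall via EWL scheme}
\subsection{Application 1}
In the first problem the decision maker chooses a bit $k$, forgets it, and
chooses a bit $l$. There are two information sets, so a pure unitary
strategy is a pair $U_1,U_2$. A mixed strategy can induce any distribution
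$(p_{kl})$ on the four leaves, while a behavioral strategy induces a product
distribution. The following statement is Proposition~4.1 of
\cite{frackiewicz}. We prove it by the quaternion argument of Landsburg
\cite{landsburg}.

\begin{proposition}
In this two-stage problem every mixed strategy is outcome-equivalent to a
pure unitary strategy.
\end{proposition}
\begin{proof}
Take $U_2=I$ and
$U_1=\sqrt{p_{00}}\,I+i\sqrt{p_{10}}\,\sigma_x+i\sqrt{p_{01}}\,\sigma_y
+i\sqrt{p_{11}}\,\sigma_z$, which lies in $\mathsf{SU}(2)$ because
$\sum p_{kl}=1$. By (\ref{J}), the operators $i\sigma_x$, $i\sigma_y$,
$i\sigma_z$ on the first qubit send $J|00\rangle$ to $iJ|10\rangle$,
$iJ|01\rangle$, $J|11\rangle$, respectively. Hence
$|\langle kl|\psi_f\rangle|^2=p_{kl}$.
\end{proof}

\subsection{Application 2}
The absentminded driver is due to Piccione and Rubinstein \cite{piccione}.
Cabello and Calsamiglia \cite{cabello} obtained a quantum advantage for any
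number of exits by fitting the entangled state to the payoffs. Here the
state and the measurement are fixed, and the driver chooses only a one-qubit
operator. The problem is taken up again in \cite{revisited}. We have not
been able to consult the text of that paper; as we recall it, its gains also
come from the choice of the initial state.

\subsubsection{The problem and its classical strategies}
Fix $n\geqslant1$ and put $N=n+1$. The driver meets $N$ intersections, which
form a single information set. At each of them he exits (move $0$) or drives
on (move $1$). Each of the first $n$ exits pays $0$. The last exit leads
home and pays $\lambda>0$. Never exiting pays $1$. The original paradox is
the case $n=1$, and the general case is called the $n$-tuple problem.

The behavioral strategy that exits with probability $r$ earns
\begin{equation}
C(r)=\lambda r(1-r)^n+(1-r)^{n+1}.
\label{C}
\end{equation}
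The pure strategies are $r=0$ and $r=1$, and lotteries only average payoffs.
So no classical strategy earns more than $\max_{r\in[0,1]}C(r)$.

In the EWL version the driver applies one operator $U$ to all $N$ qubits and
earns
\begin{equation}
\mathrm E(U)=\lambda\,|\langle1^n0|\psi_f\rangle|^2
+|\langle1^n1|\psi_f\rangle|^2,\qquad
|\psi_f\rangle=J^\dag U^{\otimes N}J|0^N\rangle .
\label{E}
\end{equation}
This version contains the classical one \cite[Proposition~4.2]{frackiewicz}.
The reason is the commutation property that was built into $J$ in
\cite{eisert,benjamin}.

\begin{proposition}
In the $n$-tuple problem, $U(\theta,0,0)$ is outcome-equivalent to the
behavioral strategy $r=\cos^2(\theta/2)$.
\end{proposition}
\begin{proof}
The operator $U(\theta,0,0)=cI+is\sigma_x$ commutes with $\sigma_x$, so its
$N$-th tensor power commutes with $J$. Thus
$|\psi_f\rangle=(c|0\rangle+is|1\rangle)^{\otimes N}$. The observed bits are
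independent, and each is $0$ with probability $c^2$.
\end{proof}

\subsubsection{The advantage in the $n$-tuple problem}
We come to the main result.

\begin{proposition}\label{main}
Let $n\geqslant1$ and $\lambda_0=(n+1)^{n+1}/n$. There are angles
$\theta\in(0,\pi)$ and $\alpha,\beta\in(0,2\pi)$, depending only on $n$,
such that for every $\lambda>\lambda_0$ the strategy
$U(\theta,\alpha,\beta)$ earns strictly more in the $n$-tuple problem than
every classical strategy.
\end{proposition}
\begin{proof}
The function $r(1-r)^n$ attains its maximum on $[0,1]$ at $p=1/(n+1)$. Put
$q=1-p$, and choose $\theta\in(0,\pi)$ with $c^2=p$ and $s^2=q$. For
$\alpha\in(0,\pi)$ let $\beta=3\pi/2-\alpha\in(0,2\pi)$. Then (\ref{U})
becomes a phase gate followed by a real rotation:
\[
U|0\rangle=e^{i\alpha}\bigl(c|0\rangle-s|1\rangle\bigr),\qquad
U|1\rangle=e^{-i\alpha}\bigl(s|0\rangle+c|1\rangle\bigr).
\]
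By (\ref{J}), the amplitude of reaching home is
\begin{align*}
\langle1^n0|\psi_f\rangle
&=\tfrac12\bigl(\langle1^n0|-i\langle0^n1|\bigr)\,U^{\otimes N}
\bigl(|0^N\rangle+i|1^N\rangle\bigr)\\
&=\tfrac12\bigl(e^{iN\alpha}z+e^{-iN\alpha}w\bigr),
\qquad z=(-s)^nc+ic^ns,\quad w=s^nc+ic^ns.
\end{align*}
The numbers $z$ and $w$ have the same modulus. As $\alpha$ runs over
$(0,\pi)$, the number $e^{2iN\alpha}$ covers the unit circle, since
$N\geqslant2$. So we can choose $\alpha$ with
$e^{iN\alpha}z=e^{-iN\alpha}w$, and then
\begin{equation}
|\langle1^n0|\psi_f\rangle|^2=|w|^2=pq^n+p^nq.
\label{home}
\end{equation}
If $\lambda>\lambda_0=1/(p^nq)$, then for every $r\in[0,1]$ we get from
(\ref{E}), (\ref{home}) and (\ref{C})
\[
\mathrm E(U)\geqslant\lambda pq^n+\lambda p^nq>\lambda pq^n+1\geqslant C(r),
\]
as required.
\end{proof}

The values of $\theta$ and $\lambda_0$ and the closing comparison are those
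used in \cite{frackiewicz} for $n\geqslant2$. Our contribution is the
derivation of (\ref{home}). The vector $J|1^n0\rangle$ has one real and one
imaginary coordinate. Its squared overlap with a real vector is therefore a
sum of two squares with no cross term, and signs are irrelevant. In the
general formula of \cite{frackiewicz} the cross term depends on $n$ modulo
$4$, which is the source of the case distinction there.

Steering the interference of $|0^N\rangle$ and $|1^N\rangle$ by local phases
is a standard device. It underlies the strategy for Mermin's game
\cite{mermin,brassard}, in which phase gates are followed by Hadamard gates,
and it also appears in the four-player minority game of \cite{benjamin}.

\begin{example}
For $n=1$ we have $z=(-1+i)/2$ and $w=(1+i)/2$. The proof gives
$U(\pi/2,3\pi/8,9\pi/8)$, which reaches home with probability $1/2$, against
at most $1/4$ classically. For even $n$ we have $z=w$, so $\alpha=\pi/N$
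works. For $n=2$ the driver then reaches home with probability $2/9$,
against at most $4/27$ classically.
\end{example}

\begin{remark}\label{threshold}\upshape
One more estimate lowers the threshold for the same strategy. The binomial
theorem gives $Nr(1-r)^n+(1-r)^N\leqslant1$. Hence, for $\lambda\geqslant N$,
\[
C(r)\leqslant(\lambda-N)pq^n+1=\lambda pq^n+1-q^n .
\]
By (\ref{home}), the advantage therefore holds for all
\[
\lambda>\lambda_1=(1-q^n)\lambda_0=\frac{n+1}{n}\bigl((n+1)^n-n^n\bigr).
\]
Here $\lambda_1\geqslant N$, because $(n+1)^n-n^n\geqslant n$. For $n=1$
this is the range $\lambda>2$ found separately in \cite{frackiewicz}.
\end{remark}

\section{Conclusion}
For every $n\geqslant1$, a phase gate followed by a real rotation gives the
string $1^n0$ the combined classical probability of that string and its
complement. The extra term $p^nq$ in (\ref{home}) yields the advantage for
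$\lambda>\lambda_0$, and indeed for $\lambda>\lambda_1$. We do not claim
that these thresholds or this strategy are optimal in general. For odd
$n\geqslant3$ the angles of \cite{frackiewicz} give a larger probability of
reaching home, although the proof there uses only the value
(\ref{home}) as a lower bound.

\end{document}
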